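# Between the Logistic and Exponential Losses: The Critical Stepsize of Gradient Descent on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, gradient descent (GD) minimizes the logistic loss with every constant stepsize, yet it can diverge under the exponential loss [Wu et al., 2023]. We locate the boundary between these behaviors. Let $\ell$ be a convex classification loss with $2\ell(z)/z^2\to\kappa\in[0,\infty]$ as the margin $z$ tends to $-\infty$, and let $\beta$ be the squared spectral norm of the data matrix. We prove that GD with stepsize $\eta$ minimizes the risk on every separable dataset, from every initialization, whenever $\eta\kappa\beta\le 3$. The constant $3$ is optimal, even for zero initialization. It exceeds the classical constant $2$, and it is set by an oscillation of period three. For exponentially tailed losses, the max-margin bias persists up to and including the threshold. We also show that a loss admits *every* stepsize if and only if $\liminf_{z\to-\infty}\ell(z)/z^2=0$, so the bounded gradients assumed in earlier work are unnecessary.

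## 1 Introduction

The stepsize of *gradient descent* (GD) is traditionally limited by curvature. For linear classification, the standard guarantee reads as follows (see, e.g., Soudry et al. [2018]).

**Fact** (Classical stepsize condition). *Let the loss $\ell$ be $k$-smooth and let $\beta$ be the squared spectral norm of the data matrix. If $\eta k\beta<2$, then GD with stepsize $\eta$ decreases the risk monotonically.*

With larger stepsizes the risk may oscillate, a regime known as the *edge of stability* (EoS) [Cohen et al., 2021]. Wu et al. [2023] found that two losses which behave alike under small stepsizes behave very differently there. On separable data, GD under the logistic loss finds the max-margin direction with any constant stepsize. Under the exponential loss, it can diverge on a dataset of two points.

Wu et al. [2023] attribute the difference to the bounded gradient of the logistic loss, and later any-stepsize theories assume a Lipschitz loss [Wu et al., 2024, Bao et al., 2025]. But many losses grow faster than linearly and slower than exponentially on misclassified samples. The squared hinge loss is one example. This raises a question:

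> *Where between the logistic and exponential losses does GD stop converging, and at exactly which stepsize?*

**Contributions.** We answer this question in terms of one number, the curvature $\kappa$ of the loss at $-\infty$. It is $0$ for the logistic loss, $1$ for the squared hinge loss $\frac12(1-z)_+^2$, and $\infty$ for the exponential loss. GD minimizes the risk on all separable data when
$$\eta\kappa\beta\le 3 .$$
If $2\ell(z)/z^2$ has a limit at $-\infty$, then $\kappa$ is that limit, and beyond the threshold GD diverges on some separable dataset, starting from zero.

We also obtain the following.

1. We characterize the losses that admit every stepsize. They include all losses of subquadratic growth, whether or not they are Lipschitz or smooth.
2. For exponentially tailed losses, both parts of the implicit bias identified by Wu et al. [2023] hold throughout the range $\eta\kappa\beta\le3$.
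3. The Landweber–Cimmino iteration for consistent linear inequalities converges for all $\eta<3/\beta$, and this range is optimal. The classical range is $\eta<2/\beta$.
4. The proofs use a potential that spans two consecutive iterates. It exploits the fact that $\ell'$ never changes sign, which holds in classification and fails in regression.

## 2 Related Works

**Implicit bias.** Soudry et al. [2018] and Ji and Telgarsky [2018] establish the max-margin bias of small-stepsize GD. Nacson et al. [2019] and Ji et al. [2020] study how the limiting direction depends on the loss. In these works the decisive feature is the tail of the loss at $+\infty$. We show that the tail at $-\infty$ decides which stepsizes are safe.

**Edge of stability.** Our question comes from Wu et al. [2023]. The closest subsequent work is Wu et al. [2024], who prove any-stepsize risk bounds for convex Lipschitz losses. To include the exponential loss, they replace its negative part by a linear function. Bao et al. [2025] treat Lipschitz Fenchel–Young losses without a self-bounding condition. We use the split comparator of Wu et al. [2024] in Lemma B.4. It applies once the gradients are known to be bounded along the trajectory, and proving that bound is our main task.

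For the logistic loss, Crawshaw and Liu [2026], Gong and Li [2026], and Wen et al. [2026] sharpen the bounds on the length of the oscillatory phase. Tarmoun et al. [2026] analyze exponentially tailed objectives for trajectories confined to a neighborhood of a reference line. Meng et al. [2024] exhibit cycles on non-separable data. To our knowledge, no earlier work determines the global stepsize threshold for a non-Lipschitz classification loss.

**Linear inequalities.** GD under the squared hinge loss is a simultaneous version of the relaxation method of Agmon [1954]. It is known to converge for $\eta<2/\beta$ [Censor and Elfving, 1982, Byrne, 2002]. Extrapolated variants take longer steps, but choose them adaptively so that the distance to each solution never increases (see Censor et al. [2009]). Our stepsize is fixed, and that distance may increase.

**Multi-step analyses.** Combining smooth convex inequalities across iterations is the basis of performance estimation [Drori and Teboulle, 2014] and of long-step schedules [Altschuler and Parrilo, 2023, Grimmer, 2024]. Malitsky and Mishchenko [2020] use a potential involving consecutive iterates for adaptive GD. In control theory, the nonnegativity of ReLU outputs has been used to strengthen stability criteria [Ebihara et al., 2021, Richardson et al., 2023], and our use of the sign of $\ell'$ is of the same kind. A cycle of period three also obstructs the heavy-ball method [Lessard et al., 2016].

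## 3 Preliminaries

We absorb the labels into the features, so a dataset is a list $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed. Let $X$ be the matrix with rows $x_i^\top$, and let $\beta:=\|X\|^2$. In particular, $\|x_i\|\le\sqrt\beta$. Unmarked norms are Euclidean or spectral, $z_\pm:=\max\{\pm z,0\}$, and scalar functions and inequalities apply to vectors entrywise.

**Assumption 1** (Linear separability). The max-margin $\gamma:=\max_{\|u\|=1}\min_i\langle x_i,u\rangle$ is positive. Its unique maximizer is denoted by $u_*$.

**Assumption 2** (Classification loss). The loss $\ell:\mathbb R\to[0,\infty)$ is convex and differentiable, with $\ell(0)>0$ and $\ell(+\infty)=0$.

Under Assumption 2, the function $g:=-\ell'$ is continuous, nonnegative and non-increasing, with $g(0)>0$ and $g(+\infty)=0$. The risk is $L(w):=\sum_{i}\ell(\langle x_i,w\rangle)$, and GD with stepsize $\eta>0$ is
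$$w_{t+1}=w_t+\eta h_t,\qquad h_t:=-\nabla L(w_t)=X^\top r_t,\qquad r_t:=g(z_t),\qquad z_t:=Xw_t. \tag{GD}$$
We write $L_t:=L(w_t)$, and $\mu_t:=\min_i z_{t,i}$ for the smallest margin.

The next assumption follows Wu et al. [2023] and is needed only in Theorem 4.1(D). Let $\mathcal S:=\{i:\langle x_i,u_*\rangle=\gamma\}$, and let a bar over a vector denote its projection onto $u_*^\perp$.

**Assumption 3** (Non-degenerate data). The vectors $(x_i)_{i\in\mathcal S}$ span $\mathbb R^d$, and $u_*$ is a combination of them with strictly positive coefficients.

### 3.1 Curvature at Minus Infinity

We measure the slope of $g$ on large scales, ignoring sublinear errors.

**Definition 1** (Left curvature). For $k,M\ge0$, let
$$E_k(M):=\sup_{-M\le z\le z'}\big\{g(z)-g(z')-k(z'-z)\big\}\in[0,g(-M)].$$
With $\inf\emptyset=\infty$, the *left curvature* of $\ell$ is
$$\kappa:=\inf\Big\{k\ge0:\ \liminf_{M\to\infty}E_k(M)/M=0\Big\}.$$

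The following lemma, proved in Appendix A, makes $\kappa$ easy to compute.

**Lemma 3.1** (Properties of the left curvature). *Under Assumption 2:*

- **(A)** *If $\kappa\le k<\infty$, then $\liminf_{M\to\infty}E_k(M)/M=0$.*
- **(B)** *If $\ell$ is $k$-smooth on some half-line $(-\infty,a]$, then $\kappa\le k$.*
- **(C)** *If $2\ell(z)/z^2\to c\in[0,\infty]$ as $z\to-\infty$, then $g(z)/|z|\to c$ and $\kappa=c$.*
- **(D)** *The conditions $\kappa=0$, $\liminf_{z\to-\infty}g(z)/|z|=0$, and $\liminf_{z\to-\infty}\ell(z)/z^2=0$ are equivalent.*

**Rescaling.** For any $k>0$, the substitution
$$(\ell,\ X,\ w_t,\ \eta)\ \mapsto\ \big(\ell/k,\ \sqrt{\eta k}\,X,\ w_t/\sqrt{\eta k},\ 1\big) \tag{1}$$
maps GD trajectories to GD trajectories and preserves the margins $z_t$. It replaces $\kappa$ by $\kappa/k$ and $\beta$ by $\eta k\beta$, so it also preserves $\eta\kappa\beta$.

## 4 Main Results

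We state the positive result first and the matching negative result second. Both are proved in Appendices B and C.

**Theorem 4.1** (Convergence and implicit bias up to the threshold). *Suppose that Assumptions 1 and 2 hold and that $\eta\kappa\beta\le3$. Then for every initialization $w_0$:*

- **(A)** *There is $M\in[0,\infty)$ such that $\mu_t\ge-M$ for all $t\ge 0$.*
- **(B)** *$L(w_t)\to0$. Moreover, for all $m\ge0$ and $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}L(w_t)\le n\ell(m)+\frac{\big(\gamma\|w_0\|+m+\eta\beta g(-M)/2\big)^2}{2\eta\gamma^2T}.$$

*Suppose in addition that $e^zg(z)\to1$ as $z\to+\infty$. Then:*

- **(C)** *$L(w_t)\le(1+o(1))/(\eta\gamma^2t)$ and $w_t/\|w_t\|\to u_*$.*
- **(D)** *Under Assumption 3, $\bar w_t$ converges to the unique minimizer of*
$$G(v):=\sum_{i\in\mathcal S}e^{-\langle\bar x_i,v\rangle},\qquad v\in u_*^\perp .$$

**Beyond the classical condition.** For a $k$-smooth loss we have $\kappa\le k$, so the theorem enlarges the classical range of stepsizes by at least a factor of $3/2$. The curvature of the loss on bounded intervals plays no role in the condition.

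The extra range is not a descent regime. Take the squared hinge loss and the two points $(\gamma,\pm1)$ of Wu et al. [2023], with $\gamma<1$, so that $\beta=2$. From $w_0=(0,1/4)$, a step with $\eta=3/2$ changes the risk from $17/16$ to $5/4-O(\gamma^2)$.

The extra range also relies on the data being separable. For $\gamma=0$ and $1<\eta<2$, the same example has a two-cycle at $(0,\pm\eta/(2-\eta))$.

**Comparison to Wu et al. [2023, 2024].** Every Lipschitz loss has $\kappa=0$, so the theorem includes convergence under any stepsize for those losses. For the logistic loss, the limits in (C) and (D) are those of Wu et al. [2023], and the cited works give more explicit rates. What is new here is the class of losses and the range of stepsizes.

**Divergence.** We say that GD *diverges catastrophically* if there are $c>0$ and $\rho>1$ such that
$$\|w_t\|\ge c\rho^t\quad\text{and}\quad\mu_t\le-c\|w_t\|\qquad\text{for all large }t.$$
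In that case $L(w_t)\to\infty$, and no limit point of $w_t/\|w_t\|$ separates the data.

**Theorem 4.2** (Divergence beyond the threshold). *Suppose that Assumption 2 holds and that $2\ell(z)/z^2\to\kappa\in(0,\infty]$ as $z\to-\infty$. Let $\eta,B>0$ satisfy $\eta\kappa B>3$.*

- **(A)** *There is a separable dataset with $d\le5$ and $\beta\le B$ on which GD diverges catastrophically from $w_0=0$.*
- **(B)** *If $\kappa<\infty$, there is a separable dataset with $n=d=3$ and $\beta\le B$ on which GD diverges catastrophically from a nonempty open set of initializations. Along these trajectories, the set of misclassified samples has period three.*

For these losses, the two theorems identify the worst-case critical stepsize as exactly $3/(\kappa\beta)$. For the exponential loss, $\beta$ equals the initial sharpness $\|\nabla^2L(0)\|$. Thus no fixed fraction of the inverse initial sharpness is safe for all sample sizes.

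**Losses that admit every stepsize.** The next statement does not require $\ell(z)/z^2$ to have a limit.

**Corollary 4.3** (Any-stepsize losses). *Under Assumption 2, the following are equivalent:*

- **(A)** *$L(w_t)\to0$ for every separable dataset, stepsize and initialization.*
- **(B)** *$L(w_t)\to0$ for every separable dataset and stepsize, with $w_0=0$.*
- **(C)** *$\liminf_{z\to-\infty}\ell(z)/z^2=0$.*

**From logistic to exponential.** The polylogarithms $\ell_p(z):=-\mathrm{Li}_p(-e^{-z})$ connect the logistic loss ($p=1$) to the exponential loss ($p=\infty$). For $1<p<\infty$,
$$\ell_p(z)=\frac1{\Gamma(p-1)}\int_0^\infty v^{p-2}\log(1+e^{-z-v})\,dv .$$
These losses satisfy Assumption 2 and have the same exponential tail at $+\infty$. At $-\infty$ they grow like $|z|^p/\Gamma(p+1)$. Our results give the following picture.

| Loss | Stepsizes that work on all separable data with $\lVert X\rVert^2\le B$ |
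|---|---|
| $1\le p<2$ | every $\eta>0$ |
| $p=2$ | exactly $0<\eta\le3/B$ |
| $2<p\le\infty$ | none |

**Linear inequalities.** For the squared hinge loss, no margin is needed strictly below the threshold.

**Proposition 4.4** (Consistent linear inequalities). *If the system $Xw\ge b$ has a solution and $0<\eta\beta<3$, then the iteration*
$$w_{t+1}=w_t+\eta X^\top(b-Xw_t)_+$$
*converges to a solution from every $w_0$. This can fail when $\eta\beta=3$.*

## 5 Techniques Overview

We explain the constant $3$ by proving Proposition 4.4 in Steps 1–5. Here $r_t=(b-Xw_t)_+$ and $L_t=\frac12\|r_t\|^2$. Fix a solution $u$ and put $k:=\max\{1,\eta\beta\}$.

**Step 1: the distance to a solution.** Since $\langle r_t,Xw_t-Xu\rangle\le-\|r_t\|^2$,
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-4\eta L_t+\eta^2\|h_t\|^2. \tag{2}$$
The bound $\eta\|h_t\|^2\le2kL_t$ gives the classical condition $k<2$. This bound can be tight at one step. We show that along a trajectory it holds on average with $k-1$ in place of $k$.

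**Step 2: two consecutive gradients.** A convex $1$-smooth function $f$ satisfies
$$f(z)\ge f(z')+f'(z')(z-z')+\tfrac12\big(f'(z)-f'(z')\big)^2$$
[Nesterov, 2018, Theorem 2.1.5]. Applying this to each sample gives
$$2\eta\langle h_t,h_{t+1}\rangle\le2(L_t-L_{t+1})-\|r_t-r_{t+1}\|^2.$$
Adding $\eta\|h_t-h_{t+1}\|^2\le k\|r_t-r_{t+1}\|^2$, we get
$$\eta\big(\|h_t\|^2+\|h_{t+1}\|^2\big)\le2(L_t-L_{t+1})+(k-1)\|r_t-r_{t+1}\|^2. \tag{3}$$

**Step 3: residuals cannot change sign.** In least squares, the critical oscillation has $r_{t+1}=-r_t$. Here both residuals are nonnegative, so
$$\|r_t-r_{t+1}\|^2\le\|r_t\|^2+\|r_{t+1}\|^2=2(L_t+L_{t+1}). \tag{4}$$

**Step 4: a two-step potential.** Define
$$\Phi_t:=\|w_t-u\|^2+\|w_{t+1}-u\|^2+2\eta L_t .$$
Sum (2) at times $t$ and $t+1$, and insert (3) and (4). The result is
$$\Phi_{t+1}\le\Phi_t-2\eta(3-k)(L_t+L_{t+1}).$$
For $k<3$, the iterates are therefore bounded, $L_t\to0$, and $w_{t+1}-w_t\to0$. Any limit point is a solution and can be taken as $u$. For that choice, $\Phi_t$ is non-increasing and tends to zero along a subsequence, so $w_t\to u$.

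**Step 5: a cycle of period three.** Take $\eta=1$, $b=0$, and three planar vectors of squared length $2$ at mutual angles of $120^\circ$. Then $XX^\top=3I-\mathbf 1\mathbf 1^\top$ and $\beta=3$. The iteration has the orbit
$$z_t:\quad(-1,1,0)\ \to\ (1,0,-1)\ \to\ (0,-1,1)\ \to\ (-1,1,0).$$
These vectors lie in the range $\mathbf 1^\perp$ of $X$. This proves Proposition 4.4. ∎

**Step 6: general losses.** For Theorem 4.1, the scalar inequalities behind Steps 1 and 2 hold only up to errors. We absorb those errors by giving $u$ a sufficiently large margin.

For Theorem 4.2, we tilt the three vectors slightly out of their plane and lengthen them. The data become separable, and the cycle becomes an expanding spiral that is stable under perturbations. Additional samples then move the zero initialization onto this spiral.

## 6 Conclusion

The growth of a classification loss on misclassified samples determines the stepsizes that GD tolerates on all separable data. Subquadratic growth allows every stepsize, and superquadratic growth allows none. Quadratic growth allows exactly $\eta\le3/(\kappa\beta)$.

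This threshold is a worst case over datasets of a given spectral norm, and a particular dataset may tolerate more. We have not determined the exact threshold when $\kappa>0$ and $\ell(z)/z^2$ has no limit. We have also not determined the best constant when $\beta$ is replaced by its upper bound $\sum_i\|x_i\|^2$.

## A On the Left Curvature

*Proof of Lemma 3.1.* For $z\le z'$ and $a\in\mathbb R$, put $\tilde z:=\min\{z,a\}$ and $\tilde z':=\min\{z',a\}$. Since $g$ is nonnegative and non-increasing,
$$g(z)-g(z')-k(z'-z)\le g(\tilde z)-g(\tilde z')-k(\tilde z'-\tilde z)+g(a). \tag{5}$$

With $a=0$, this gives $E_k(M)\le E_{k+\epsilon}(M)+\epsilon M+g(0)$ for every $\epsilon>0$. Since $E_k$ is non-increasing in $k$, we have $\liminf_M E_{k+\epsilon}(M)/M=0$ whenever $k\ge\kappa$. Letting $\epsilon\to0$ proves (A).

In the setting of (B), inequality (5) gives $E_k(M)\le g(a)$, so $\kappa\le k$.

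For (C), convexity gives, for $s>0$ and $0<\theta\le1$,
$$\frac{\ell(-s)-\ell(-(1-\theta)s)}{\theta s}\le g(-s)\le\frac{\ell(-(1+\theta)s)-\ell(-s)}{\theta s}. \tag{6}$$
If $c<\infty$, every limit point of $g(-s)/s$ thus lies in $[c(1-\theta/2),c(1+\theta/2)]$, and $\theta$ is arbitrary. If $c=\infty$, use the left inequality with $\theta=1$. In both cases $g(-s)/s\to c$.

The bound $E_k(M)\ge g(-M)-g(0)-kM$ now shows that $\kappa\ge c$. For finite $c$, inequality (5) gives
$$E_c(M)\le g(0)+2\sup_{0\le s\le M}|g(-s)-cs|=o(M),$$
so $\kappa\le c$.

For (D), the first equivalence follows from (A) and $E_0(M)=g(-M)$. The second follows from (6) with $\theta=1$, which gives $\ell(-s)-\ell(0)\le sg(-s)\le\ell(-2s)$. ∎

## B The Behaviors of GD up to the Threshold

Throughout this appendix, Assumptions 1 and 2 hold and $\eta\kappa\beta\le3$.

### B.1 Boundedness of the Margins from Below

In this subsection only, we apply (1) with $k=3/(\eta\beta)$. By Lemma 3.1(A), we may then assume
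$$\eta=1,\qquad\beta=3,\qquad\liminf_{M\to\infty}E_1(M)/M=0. \tag{7}$$

**Lemma B.1** (Two scalar inequalities). *Let $M\ge0$ and $E:=E_1(M)$. For $z,z'\ge-M$ and $\Delta:=|g(z)-g(z')|$,*
$$zg(z)\le-g(z)^2+(g(0)+E)g(z)+\ell(0), \tag{8}$$
$$\ell(z)-\ell(z')+g(z')(z-z')\ge\tfrac12\Delta^2-E\Delta. \tag{9}$$

*Proof.* By Definition 1, $|g(v)-g(v')|\le|v-v'|+E$ for all $v,v'\ge-M$.

If $z\le0$, then $z\le-g(z)+g(0)+E$, and multiplying by $g(z)$ gives (8). If $z\ge0$, then $zg(z)\le\int_0^zg\le\ell(0)$ and $g(z)\le g(0)$, which again gives (8).

The left side of (9) is the integral of $|g(v)-g(z')|$ over the interval between $z$ and $z'$. It is nonnegative, so we may assume $\Delta>E$. The interval then has length at least $\Delta-E$. On it, monotonicity gives
$$|g(v)-g(z')|=\Delta-|g(v)-g(z)|\ge\Delta-E-|v-z|.$$
Hence the integral is at least $\frac12(\Delta-E)^2\ge\frac12\Delta^2-E\Delta$. ∎

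**Lemma B.2** (A two-step potential). *Let $M\ge0$, $E:=E_1(M)$, and*
$$m:=g(0)+2E+n\ell(0)/g(0).$$
*Let $u$ satisfy $Xu\ge m\mathbf 1$, and define $\Phi_t:=\|w_t-u\|^2+\|w_{t+1}-u\|^2+2L_t$. If $\mu_t,\mu_{t+1}\in[-M,0]$, then $\Phi_{t+1}\le\Phi_t$.*

*Proof.* For $s\in\{t,t+1\}$, put
$$q_s:=\|h_s\|^2-2\|r_s\|^2-2E\|r_s\|_1 .$$

**Step 1: distance bounds.** Since $\mu_s\le0$, we have $\|r_s\|_1\ge g(0)$. By (8),
$$\begin{aligned}
\|w_{s+1}-u\|^2-\|w_s-u\|^2&=\|h_s\|^2+2\langle r_s,z_s-Xu\rangle\\
&\le\|h_s\|^2-2\|r_s\|^2+2(g(0)+E-m)\|r_s\|_1+2n\ell(0)\\
&\le q_s .
\end{aligned}$$

**Step 2: gradient bounds.** Apply (9) to the pairs $(z_{t,i},z_{t+1,i})$ and sum over $i$. Since $z_t-z_{t+1}=-Xh_t$,
$$2\langle h_t,h_{t+1}\rangle\le2(L_t-L_{t+1})-\|r_t-r_{t+1}\|^2+2E\big(\|r_t\|_1+\|r_{t+1}\|_1\big).$$
Add $\|h_t-h_{t+1}\|^2\le3\|r_t-r_{t+1}\|^2$. Then use $\|r_t-r_{t+1}\|^2\le\|r_t\|^2+\|r_{t+1}\|^2$, which holds because $r_t,r_{t+1}\ge0$. We obtain
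$$q_t+q_{t+1}\le2(L_t-L_{t+1}).$$

Together, the two steps give $\Phi_{t+1}-\Phi_t\le q_t+q_{t+1}+2(L_{t+1}-L_t)\le0$. ∎

**Lemma B.3** (A lower bound on the margins). *It holds that $\inf_t\mu_t>-\infty$.*

*Proof.* Let $M_0:=\max\{\|z_0\|_\infty,\,3\sqrt n\,g(0)\}$. Then $\mu_0\ge-M_0$. If $\mu_t>0$, then $\|z_{t+1}-z_t\|\le3\|r_t\|\le M_0$, so $\mu_{t+1}\ge-M_0$.

Fix $M\ge M_0$, and suppose that there is a first time $T$ with $\mu_T<-M$. By the previous paragraph, $T\ge1$ and $\mu_{T-1}\le0$. Let $s\le T-1$ be the smallest index such that $\mu_s,\dots,\mu_{T-1}$ are all nonpositive. Either $s=0$ or $\mu_{s-1}>0$, so $\mu_s\ge-M_0$.

With $m$ as in Lemma B.2, choose
$$u:=w_s+(m+M_0)u_*/\gamma .$$
Then $Xu\ge m\mathbf 1$. Applying Lemma B.2 for $s\le t\le T-2$ gives $\|w_T-u\|^2\le\Phi_{T-1}\le\Phi_s$. Also, $\|h_s\|\le\sqrt{3n}\,g(-M_0)$ and $L_s\le n\ell(-M_0)$. Since $Xu\ge0$ and $\|x_i\|\le\sqrt3$, it follows that
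$$M<-\mu_T\le\sqrt{3\Phi_s}\le\sqrt3\left(\frac{2(m+M_0)}\gamma+\sqrt{3n}\,g(-M_0)+\sqrt{2n\ell(-M_0)}\right).$$

The right side is at most $C(1+E_1(M))$, with $C$ independent of $M$, $s$ and $T$. By (7), some $M\ge M_0$ satisfies $C(1+E_1(M))\le M$. For that $M$, no such time $T$ exists. ∎

### B.2 Convergence of the Risk

We return to the original scaling. The next lemma is the split comparator argument of Wu et al. [2024], with a local bound on $g$ in place of a global one.

**Lemma B.4** (Split comparator). *Let $a\in\mathbb R$, $v\in\mathbb R^d$, and $u:=v+\frac{\eta\beta g(a)}{2\gamma}u_*$. If $\mu_t\ge a$, then*
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2+2\eta\big(L(v)-L_t\big).$$

*Proof.* The difference of the two squared distances equals
$$2\eta\langle h_t,w_t-v\rangle+\eta^2\Big(\|h_t\|^2-\frac{\beta g(a)}\gamma\langle h_t,u_*\rangle\Big).$$
By convexity, the first term is at most $2\eta(L(v)-L_t)$. The second is nonpositive, because $\|h_t\|^2\le\beta g(a)\|r_t\|_1$ and $\langle h_t,u_*\rangle\ge\gamma\|r_t\|_1$. ∎

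**Lemma B.5** (Risk convergence). *Theorem 4.1(B) holds.*

*Proof.* By Lemma B.3, there is $M\ge0$ with $\mu_t\ge-M$ for all $t$. Apply Lemma B.4 with $a=-M$ and $v=mu_*/\gamma$, and sum over $t<T$. This gives the stated bound on the average risk. Letting $T\to\infty$ and then $m\to\infty$ shows that $\liminf_tL_t=0$.

If $\ell(m)=0$ for some $m$, the same bound gives $\sum_tL_t<\infty$, and we are done.

Otherwise, $\ell$ is positive and strictly decreasing. Fix any $a$ large enough that $\eta\beta^{3/2}g(a)\le\gamma$, and choose $t_0$ with $L_{t_0}\le\ell(a+1)$. We claim that $\mu_t\ge a$ for all $t\ge t_0$.

Suppose that $T>t_0$ is the first violation. Let $s\in[t_0,T)$ be the last time with $L_s\le\ell(a+1)$. Then $\mu_s\ge a+1$, and $L_t\ge L_s$ for $s\le t<T$. Lemma B.4 with $v=w_s$ gives $\|w_T-u\|\le\|w_s-u\|$. Therefore
$$\|w_T-w_s\|\le\eta\beta g(a)/\gamma\le1/\sqrt\beta ,$$
and $\mu_T\ge\mu_s-1\ge a$, a contradiction.

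Since $a$ can be arbitrarily large, $\mu_t\to\infty$ and $L_t\to0$. ∎

### B.3 The Implicit Bias

Assume now that $e^zg(z)\to1$ at $+\infty$. Integration gives $e^z\ell(z)\to1$, and Lemma B.5 gives $\mu_t\to\infty$. The remaining arguments adapt standard small-stepsize reasoning (cf. Nacson et al. [2019]) and the effective-stepsize viewpoint of Wu et al. [2023].

**Lemma B.6** (Margin maximization). *Theorem 4.1(C) holds.*

*Proof.* We have
$$\|r_t\|_1=(1+o(1))L_t\to0,\qquad\gamma\|r_t\|_1\le\|h_t\|\le\sqrt\beta\,\|r_t\|_1.$$
Thus $z_{t+1}-z_t\to0$, and $r_{t+1,i}/r_{t,i}\to1$ for every $i$. It follows that $\|h_{t+1}-h_t\|=o(\|h_t\|)$. By convexity,
$$L_t-L_{t+1}\ge\eta\langle h_{t+1},h_t\rangle=(1+o(1))\eta\|h_t\|^2.$$
Using $\|h_t\|\ge(1-o(1))\gamma L_t$, we deduce
$$\frac1{L_{t+1}}-\frac1{L_t}\ge(1-o(1))\eta\gamma^2,\qquad\log\frac{L_t}{L_{t+1}}\ge(1-o(1))\gamma\|w_{t+1}-w_t\|.$$

Summing the first inequality gives the risk bound. Summing the second gives $\gamma\|w_t\|\le(1+o(1))\log(1/L_t)$. Since $L_t\ge\ell(\mu_t)$, we also have $\log(1/L_t)\le\mu_t+o(1)$. Every limit point of $w_t/\|w_t\|$ therefore has margin at least $\gamma$, and so equals $u_*$. ∎

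**Lemma B.7** (Convergence in the orthogonal complement). *Theorem 4.1(D) holds.*

*Proof.* By Assumption 3, the vectors $(\bar x_i)_{i\in\mathcal S}$ span $u_*^\perp$, and a strictly positive combination of them vanishes. So every nonzero $v\in u_*^\perp$ has a negative inner product with one of them. Hence $G$ is strictly convex and coercive, with a unique minimizer $v_*$. The function $f:=\log G$ is convex, with $\|\nabla f\|\le\sqrt\beta$.

Let $\eta_t:=\eta\sum_{i\in\mathcal S}e^{-z_{t,i}}$, so that $\eta_t\to0$. By Lemma B.6 and $\|w_t\|\to\infty$, we have $z_{t,j}-z_{t,i}\to\infty$ for $i\in\mathcal S$ and $j\notin\mathcal S$. Consequently $\|w_{t+1}-w_t\|=O(\eta_t)$, which forces $\sum_t\eta_t=\infty$. Since $z_{t,i}=\gamma\langle u_*,w_t\rangle+\langle\bar x_i,\bar w_t\rangle$ for $i\in\mathcal S$, we also get
$$\bar w_{t+1}=\bar w_t-\eta_t\big(\nabla f(\bar w_t)+o(1)\big).$$

Fix $\epsilon>0$. By convexity and compactness, there is $c>0$ such that
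$$\langle\nabla f(v),v-v_*\rangle\ge f(v)-f(v_*)\ge c\|v-v_*\|\qquad\text{whenever }\|v-v_*\|\ge\epsilon.$$
Put $d_t:=\|\bar w_t-v_*\|$. For large $t$, if $d_t\ge\epsilon$, then
$$d_{t+1}^2\le d_t^2-2\eta_t(c-o(1))d_t+O(\eta_t^2)\le d_t^2-c\epsilon\eta_t.$$
If instead $d_t<\epsilon$, then $d_{t+1}<2\epsilon$. As $\sum_t\eta_t=\infty$, these two facts give $\limsup_td_t\le2\epsilon$. ∎

## C Proofs Missing from the Main Paper

### C.1 Proof of Theorem 4.1

Parts (A), (B), (C) and (D) are Lemmas B.3, B.5, B.6 and B.7, respectively. ∎

### C.2 Proof of Theorem 4.2 for Finite $\kappa$

By (1) with $k=\kappa$, we may assume $\eta=\kappa=1$ and $B>3$. By Lemma 3.1(C),
$$g(z)=z_-+\psi(z),\qquad\text{where}\quad\sup_{|z|\le R}|\psi(z)|=o(R)\quad\text{as }R\to\infty. \tag{10}$$

**Lemma C.1** (A stable expanding spiral). *There exist a positive definite $K\in\mathbb R^{3\times3}$ with $\|K\|<B$, a nonempty open cone $\mathcal C\subset\mathbb R^3$ (not convex), a continuous positively homogeneous function $N:\mathcal C\to(0,\infty)$, and constants $\rho\in(1,2)$ and $\delta,C_1>0$ with the following properties. Let $F(z):=z+Kz_-$. For every $z\in\mathcal C$:*

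- **(A)** *$z$ has one positive and two negative entries, $\|z\|\le C_1N(z)$, and $\min_iz_i\le-N(z)/C_1$.*
- **(B)** *If $\|z'-F(z)\|\le\delta N(z)$, then $z'\in\mathcal C$ and $N(z')\ge\rho N(z)$. The positive entry of $z'$ is one place to the left of that of $z$, cyclically.*

*Proof.* **Step 1: the Gram matrix.** Take $a>1$ close to $1$ and $b\in(2a-1,\,a^2)$. Set
$$K:=(1+a+b)I-a\mathbf 1\mathbf 1^\top .$$
Its eigenvalues are $1+a+b$ (twice) and $b-(2a-1)>0$. So $K$ is positive definite, and $\|K\|<B$ when $a$ is close enough to $1$.

**Step 2: an expanding eigenvector.** The shift $\Pi(z_1,z_2,z_3):=(z_3,z_1,z_2)$ commutes with $F$. Let $\mathcal O$ be the open orthant of points $z=(-\nu_1,\nu_2,-\nu_3)$ with $\nu>0$. On $\mathcal O$ we have $\Pi F(z)=(-\nu_1',\nu_2',-\nu_3')$, where
$$\nu'=\begin{pmatrix}a&0&-b\\ b&0&-a\\ a&-1&a\end{pmatrix}\nu .$$
The characteristic polynomial of this matrix is
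$$\chi(\lambda)=\lambda(\lambda-a)^2-a(\lambda-a)+b(a\lambda-b).$$
The choice of $b$ gives
$$\chi(0)=a^2-b^2<0,\qquad\chi(1)=(2a-1-b)(a+b-1)<0,\qquad\chi(a)=b(a^2-b)>0.$$
Moreover, $\chi(1/2)\to1/8$ as $a\to1$. For $a$ close to $1$, there are therefore two distinct roots in $(0,1)$ and one root $\lambda_*\in(1,a)$. Direct substitution shows that
$$\big(b,\ \ ab+(a-\lambda_*)^2,\ \ a-\lambda_*\big)$$
is an eigenvector for $\lambda_*$. All its entries are positive.

**Step 3: the cone.** By Step 2, $\Pi F$ agrees on $\mathcal O$ with a linear map that has an eigenbasis $v_0,v_1,v_2$. Here $v_0\in\mathcal O$ has eigenvalue $\lambda_*>1$, and the other two eigenvalues lie in $(0,1)$. For $z=\alpha v_0+\xi_1v_1+\xi_2v_2$, put $\alpha(z):=\alpha$ and $\xi(z):=|\xi_1|+|\xi_2|$.

Choose $\theta>0$ so small that the compact set $\{\alpha=1,\ \xi\le\theta\}$ lies in $\mathcal O$. Define
$$\mathcal C_0:=\{\xi<\theta\alpha\},\qquad\mathcal C:=\mathcal C_0\cup\Pi\mathcal C_0\cup\Pi^2\mathcal C_0,\qquad N(\Pi^jz):=\alpha(z)\quad\text{for }z\in\mathcal C_0.$$
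The three pieces lie in different orthants, so $N$ is well defined. Part (A) follows from compactness and homogeneity.

For (B), by symmetry it suffices to take $z\in\mathcal C_0$. There is a constant $c$, depending only on the eigenbasis, such that
$$\alpha(\Pi z')\ge(\lambda_*-c\delta)\alpha(z),\qquad\xi(\Pi z')\le(\theta+c\delta)\alpha(z).$$
Fix $\rho\in(1,\min\{\lambda_*,2\})$. Take $\delta$ so small that $\lambda_*-c\delta\ge\rho$ and $\theta+c\delta<\theta\rho$. Then $\Pi z'\in\mathcal C_0$ and $N(z')\ge\rho N(z)$. ∎

*Proof of Theorem 4.2(B).* Take $X=K^{1/2}$. This matrix is invertible, so the data are separable, and $\beta=\|K\|<B$. The margins satisfy
$$z_{t+1}=F(z_t)+K\psi(z_t).$$
By (10), there is $R$ such that $\|K\psi(z)\|\le\delta N(z)$ on the open set $\{z\in\mathcal C:N(z)>R\}$. If $z_0$ lies in this set, Lemma C.1(B) applies at every step. Hence $N(z_t)\ge\rho^tN(z_0)$, and the signs of $z_t$ have period three. By Lemma C.1(A), both $\|w_t\|$ and $-\mu_t$ are within constant factors of $N(z_t)$. ∎

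*Proof of Theorem 4.2(A) for finite $\kappa$.* We add many short samples whose total gradient is large and almost constant. They push the first iterate far into $\mathcal C$. One more sample cancels their effect on the original three margins at later steps.

**Step 1: the dataset.** Fix $z^*\in\mathcal C$ with $N(z^*)=1$. We will choose $\epsilon\in(0,1)$ small, then $A>0$ large, and then an integer $n_0$ large.

For small $\epsilon$, the matrix
$$\begin{pmatrix}K&-\epsilon z^*\\-\epsilon z^{*\top}&1\end{pmatrix}$$
is positive definite, with norm less than $B$. Let it be the Gram matrix of $x_1,\dots,x_4\in\mathbb R^5$, and let $v$ be a unit vector orthogonal to these four vectors. The dataset consists of $x_1,\dots,x_4$ and $n_0$ copies of
$$\sigma(v-x_4),\qquad\text{where}\quad\sigma:=\frac{A}{n_0g(0)}.$$
The five distinct samples are linearly independent, so the data are separable. The copies add at most $2n_0\sigma^2=2A^2/(n_0g(0)^2)$ to $\beta$. Thus $\beta\le B$ for large $n_0$.

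**Step 2: the recursion.** In this proof, $z_t\in\mathbb R^3$ denotes the margins of $x_1,x_2,x_3$ only. Put
$$y_t:=\langle x_4,w_t\rangle,\qquad s_t:=\langle v,w_t\rangle,\qquad A_t:=A\,\frac{g(\sigma(s_t-y_t))}{g(0)},\qquad d_t:=g(y_t)-A_t.$$
Then $w_{t+1}=w_t+\sum_{i\le3}g(z_{t,i})x_i+d_tx_4+A_tv$. Taking inner products gives
$$\begin{aligned}
z_{t+1}&=F(z_t)+K\psi(z_t)-\epsilon d_tz^*,\\
y_{t+1}&=y_t+d_t-\epsilon\langle z^*,g(z_t)\rangle,\\
s_{t+1}&=s_t+A_t.
\end{aligned} \tag{11}$$
Let $D:=(1+2/\epsilon)/(\rho-1)$. We prove by induction that for $t\ge1$,
$$z_t\in\mathcal C,\qquad N_t:=N(z_t)\ge\rho^{t-1}\epsilon A/2,\qquad|y_t+A|\le N_t,\qquad|s_t|\le DN_t. \tag{12}$$

Starting from $w_0=0$, we have $z_1=\epsilon Az^*+O(1)$, $y_1=-A+O(1)$ and $s_1=A$. The $O(1)$ terms do not depend on $A$ or $n_0$. Since $D\ge2/\epsilon$, statement (12) holds at $t=1$ for large $A$.

**Step 3: error bounds.** Suppose that (12) holds at time $t$. Then $A\le2N_t/\epsilon$, $|y_t|\le(1+2/\epsilon)N_t$, and $\|z_t\|\le C_1N_t$. By (10), one sufficiently large choice of $A$, independent of $t$ and $n_0$, ensures that
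$$|\psi(y_t)|\le\epsilon N_t,\qquad\|\psi(z_t)\|\le\epsilon N_t.$$

The function $g$ is continuous and grows at most linearly. So there is $C_\epsilon$ such that $|g(x)/g(0)-1|\le\epsilon^2/4+C_\epsilon|x|$ for all $x\in\mathbb R$. Therefore
$$|A_t-A|\le\epsilon^2A/4+C_\epsilon A\sigma(D+1+2/\epsilon)N_t\le\epsilon N_t$$
for one sufficiently large choice of $n_0$, again independent of $t$.

These bounds give
$$\big|d_t-\big((y_t)_--A\big)\big|\le2\epsilon N_t. \tag{13}$$
Since $|(y_t)_--A|\le|y_t+A|\le N_t$, we also have $|d_t|\le3N_t$.

**Step 4: the induction step.** By (11) and Step 3,
$$\|z_{t+1}-F(z_t)\|\le\epsilon\big(\|K\|+3\|z^*\|\big)N_t\le\delta N_t$$
for small $\epsilon$. Lemma C.1(B) gives $z_{t+1}\in\mathcal C$ and $N_{t+1}\ge\rho N_t$.

Next, $y_t+(y_t)_-=(y_t)_+\le|y_t+A|\le N_t$ and $\|g(z_t)\|\le(C_1+1)N_t$. So (11) and (13) give
$$|y_{t+1}+A|\le\big(1+2\epsilon+\epsilon\|z^*\|(C_1+1)\big)N_t\le\rho N_t\le N_{t+1}$$
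for small $\epsilon$. Both requirements on $\epsilon$ depend only on $z^*$ and the objects in Lemma C.1. Finally,
$$|s_{t+1}|\le(D+2/\epsilon+1)N_t=\rho DN_t\le DN_{t+1}.$$
This proves (12).

The triple $(z_t,y_t,s_t)$ is an invertible linear function of $w_t$. By (12) and Lemma C.1(A), $\|w_t\|$ is within constant factors of $N_t$, and $\mu_t\le-N_t/C_1$. Thus GD diverges catastrophically. ∎

### C.3 Proof of Theorem 4.2 for Infinite $\kappa$

By (1) with $k=1$, assume $\eta=1$. For $b>0$, let $x_1,x_2\in\mathbb R^2$ satisfy $\|x_1\|^2=\|x_2\|^2=2b$ and $\langle x_1,x_2\rangle=-b$. For an integer $s\ge1$, take the dataset consisting of $x_1$ and $s^2$ copies of $x_2/s$. It is separable, with $\beta=3b$.

Starting from zero, each iterate has the form $\alpha_1x_1+\alpha_2x_2$ with $\alpha_1,\alpha_2\ge0$. Put $s_1:=1$ and $s_2:=s$. For $\{i,j\}=\{1,2\}$, a GD step is
$$\alpha_i^+=\alpha_i+s_i\,g\big(b(2\alpha_i-\alpha_j)/s_i\big).$$
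In particular, $(\alpha_1,\alpha_2)=(g(0),\,sg(0))$ at time $1$.

**Lemma C.2** (Alternating overshoots). *Suppose that $g(-v)\ge16v/b$ for all $v\ge v_0$, where $v_0\ge0$. Say that $i$ leads if*
$$\alpha_i\ge\max\{4\alpha_j,\ sg(0),\ 2sv_0/b\}.$$
*If some index leads at some time, then GD diverges catastrophically.*

*Proof.* If $i$ leads, then $b(2\alpha_j-\alpha_i)\le-b\alpha_i/2\le-sv_0$, so $\alpha_j^+\ge8\alpha_i$. Also $2\alpha_i-\alpha_j\ge0$, so $\alpha_i^+\le\alpha_i+sg(0)\le2\alpha_i$. Hence $j$ leads at the next step, and the leading coefficient has grown by a factor of at least $8$. Whenever $i$ leads, $\|w_t\|$ is within constant factors of $\alpha_i$, and $\mu_t\le-b\alpha_i/(2s)$. ∎

*Proof of Theorem 4.2(A) for $\kappa=\infty$.* Take $b=B/3$. By Lemma 3.1(C), $g(-v)/v\to\infty$, so a suitable $v_0$ exists. At time $2$,
$$\alpha_1\ge g\big(-b(s-2)g(0)\big),\qquad\alpha_2\le2sg(0).$$
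The first bound grows superlinearly in $s$. For large $s$, index $1$ therefore leads, and Lemma C.2 applies. ∎

### C.4 Proof of Corollary 4.3

By Lemma 3.1(D) and Theorem 4.1, (C) implies (A). Statement (B) is a special case of (A).

Suppose that (C) fails. By Lemma 3.1(D) and $g(0)>0$, the number $c:=\inf_{v>0}g(-v)/v$ is positive. Use the dataset of Appendix C.3 with $\eta=1$, $b=16/c$, $s=4$ and $v_0=0$. Index $2$ leads at time $1$, so GD diverges catastrophically from zero by Lemma C.2. Thus (B) fails. ∎
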